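# A product bound and a logarithmic dimension threshold for gradient-descent schedules

Claude

*Autonomous unpublished manuscript*

**Abstract**

For every nonnegative schedule of $M$ gradient-descent steps, we bound the worst-case terminal objective value on smooth convex functions, in all dimensions, by an explicit maximum of products. Whenever this bound is at most one, it is reached or exceeded in dimension $O(\log M)$ after $O(\log M)$ steps are multiplied by $8$. The factor $8$ can be replaced by $1+\varepsilon$ if we also allow a common rescaling of the steps and constants depending on $\varepsilon$. Hence a guarantee below one that holds for all schedules between $h$ and $8h$ in logarithmic dimension holds for $h$ in every dimension. The logarithmic order is necessary. For every $K\ge1$ and all large $M$, there is a positive schedule $h$ such that every schedule between $h$ and $Kh$ has worst case at most $K/M$ in dimension $c_K\log M$, and at least $e^{\sqrt M}$ in unrestricted dimension.

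## 1 Schedules and dimension

Write $\mathcal F_d$ for the convex functions on $\mathbf R^d$ that have a 1-Lipschitz gradient and attain their minimum. A schedule $h\in[0,\infty)^M$ produces the iterates

$$x_k=x_{k-1}-h_k\nabla f(x_{k-1}),\qquad 1\le k\le M. \tag{1}$$

Its worst cases in dimension $d$ and in unrestricted dimension are

$$W_d(h)=\sup\{f(x_M)-f(x_\star): f\in\mathcal F_d,\ x_\star\in\operatorname{argmin}f,\ \|x_0-x_\star\|\le1\},\qquad W_\infty(h)=\sup_dW_d(h). \tag{2}$$

Inequalities between schedules are coordinatewise.

Call a step *long* if it exceeds one, and *short* otherwise. For a set $T=\{t_1<\dots<t_r\}$ of step indices, put $t_0=0$, $t_{r+1}=M+1$ and $s_i=\sum_{t_{i-1}<k<t_i}h_k$. Define

$$P_T(h)=\frac1{2+4s_{r+1}}\prod_{i=1}^r\left(\frac{h_{t_i}-1}{1+s_i}\right)^2,\qquad P(h)=\max_{T\subseteq\{k:\,h_k>1\}}P_T(h). \tag{3}$$

The empty set is allowed. We prove that $W_\infty(h)\le P(h)$ for every nonnegative schedule (Theorem 4). We then show that order $\log M$ is the dimension both sufficient (Theorem 7) and necessary (Theorem 10) to reach $\min\{1,W_\infty(h)\}$ when the steps may change by bounded factors.

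Performance estimation [2, 3] gives $W_{M+2}=W_\infty$. Bell [1] showed that $W_1<W_2$ on cubes of positive schedules of radius of order $1/M$, for every $M\ge3$. This raises the question of how high the dimension can be if a gap is to persist on a large box of schedules.

The earlier upper bounds closest to ours concern special families. Kim [4] proved the constant-step formula conjectured in [3], and Daccache [5] studied two arbitrary steps numerically. Long-step guarantees are known for the silver schedule [6], and for schedules assembled by the rules of Zhang and Jiang [7] and of Grimmer, Shu and Wang [8]. Those rules prescribe the size of each joining step. Our main new tool is a joining inequality for a long step of any size.

Products over selected steps were developed as *lower* bounds by Ma and Chen [9], by Jung, Cho and Yun [10], and by Ye and Liu [11]. That line of work established the optimality of the silver rate [11, 12]. We use the instances of [10, 11]. Theorem 4 is a converse to their bounds, valid for each individual schedule.

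## 2 Blocks and their deficits

Fix $f\in\mathcal F_d$ and a trajectory of (1), normalized so that $x_\star=0$ and $f(0)=0$. Put

$$g_k=\nabla f(x_k),\qquad E_k=\|g_k\|^2,\qquad y_k=x_k-g_k,\qquad \phi_k=f(x_k)-\tfrac12E_k,$$

and let

$$F(z)=\max\Big\{0,\ \max_{0\le k\le M}\big(\phi_k+\langle g_k,z-y_k\rangle\big)\Big\}.$$

Apply the smooth-convex inequality $f(x')\ge f(x)+\langle\nabla f(x),x'-x\rangle+\frac12\|\nabla f(x')-\nabla f(x)\|^2$ to all pairs among the iterates and the origin [2]. It gives

$$F(0)=0,\qquad F(y_k)=\phi_k\ge0,\qquad g_k\in\partial F(y_k).$$

For $x=y_k+\alpha g_k$, $\lambda\ge0$ and any $z$, the subgradient inequality yields

$$\|x-z\|^2-\|x-\lambda g_k-z\|^2+2\lambda F(z)\ge2\lambda\phi_k+\lambda(2\alpha-\lambda)E_k. \tag{4}$$

For $0\le k\le j\le M$, set

$$A_{kj}=1+\sum_{l=k+1}^jh_l,\qquad C_{kj}=\sum_{l=k}^{j-1}h_{l+1}\big(2\phi_l+(2-h_{l+1})E_l\big)+2\phi_j+E_j .$$

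Summing (4) along the path $x_k,\dots,x_j,y_j$ gives

$$\|x_k-z\|^2-\|y_j-z\|^2+2A_{kj}F(z)\ge C_{kj}. \tag{5}$$

Let $b_i=h_{i+1}-1$, and let $I=\{i: 0\le i<M,\ b_i>0\}$ index the iterates from which a long step is taken. For $i\in I$ we have $x_{i+1}=y_i-b_ig_i$, so (4) gives

$$\|y_i-z\|^2-\|x_{i+1}-z\|^2+2b_iF(z)\ge2b_i\phi_i-b_i^2E_i. \tag{6}$$

For $k\le i<j$, the definitions give

$$A_{kj}=A_{ki}+b_i+A_{i+1,j},\qquad C_{kj}=C_{ki}+2b_i\phi_i-b_i^2E_i+C_{i+1,j}. \tag{7}$$

We also use the envelopes $N_t(x)=\min_z\{\|x-z\|^2+2tF(z)\}$ for $t\ge0$. The subgradient inequality and (5) imply

$$2t\phi_k-t^2E_k\le N_t(y_k)\le2t\phi_k,\qquad N_{A_{kj}+t}(x_k)\ge C_{kj}+N_t(y_j). \tag{8}$$

Put $\hat A_k=2A_{kM}-1$. The *deficits* of an interior block and of a terminal block are

$$X_{kj}=A_{kj}^2E_j+2A_{kj}\phi_j-C_{kj},\qquad \hat X_k=2\hat A_kf(x_M)-N_{\hat A_k}(x_k). \tag{9}$$

Nonpositive deficits are variants of the primitive and dominant properties of [7]. We allow deficits of either sign.

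**Lemma 1 (Short steps).** *If $h_{k+1},\dots,h_j$ are short, then $X_{kj}\le0$. If in addition $j=M$, then $\hat X_k\le0$.*

*Proof.* We have $X_{kk}=0$. For $k\le l<j$, write $A=A_{kl}\ge1$ and $b=b_l\in[-1,0]$. By (7),

$$X_{k,l+1}-X_{kl}=(A+b)\big[(A+b+2)E_{l+1}-(A-b)E_l-2(\phi_l-\phi_{l+1})\big].$$

Since $y_l-y_{l+1}=bg_l+g_{l+1}$ and $b\le0$,

$$2(\phi_l-\phi_{l+1})\ge2\langle g_{l+1},bg_l+g_{l+1}\rangle\ge(2+b)E_{l+1}+bE_l .$$

The bracket is therefore at most $A(E_{l+1}-E_l)$. This is nonpositive because a short step does not increase the gradient norm. Thus $X_{kj}\le0$.

If $j=M$, put $A=A_{kM}$. Using (8) with $t=A-1$ gives

$$N_{\hat A_k}(x_k)\ge A^2E_M+2A\phi_M+2(A-1)\phi_M-(A-1)^2E_M=2\hat A_kf(x_M).\qquad\square$$

For $i\in I$, define

$$u_i=\frac{2b_i\phi_i-N_{b_i}(y_i)}{b_i^2},\qquad q_i=E_i-u_i .$$

By (8), $0\le q_i\le E_i$. The essential feature of the next lemma is that one number $q_i$ serves every block containing the long step.

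**Lemma 2 (Joining at a long step).** *For $i\in I$ and $k\le i<j\le M$,*

$$\frac{X_{kj}-X_{ki}+A_{ki}^2q_i}{A_{kj}^2}\le\frac{X_{i+1,j}+b_i^2q_i}{A_{i+1,j}^2}, \tag{10}$$

$$\frac{\hat X_k-X_{ki}+A_{ki}^2q_i}{\hat A_k}\le\frac{\hat X_{i+1}+b_i^2q_i}{\hat A_{i+1}}. \tag{11}$$

*Proof.* Write $A=A_{ki}$, $b=b_i$ and $u=u_i$.

*Interior blocks.* Put $B=A_{i+1,j}$, $R=b+B$ and $J=C_{kj}-C_{ki}$. Add (6) to (5) for the block from $i+1$ to $j$. This gives

$$\|y_i-z\|^2-\|y_j-z\|^2+2RF(z)\ge J. \tag{12}$$

Let $D=\|y_i-y_j\|^2$ and $\theta=b/R\in(0,1)$. Taking $z=y_j$ and $z=y_i$ yields

$$J-2R\phi_j\le D\le2R\phi_i-J. \tag{13}$$

We bound $N_b(y_i)=2b\phi_i-b^2u$ from both sides. Testing the envelope at $(1-\theta)y_i+\theta y_j$ and using (13) gives

$$N_b(y_i)\le\theta^2D+2b\big((1-\theta)\phi_i+\theta\phi_j\big)\le2b\phi_i+\theta^2(2R\phi_j-J).$$

Thus

$$R^2u+2R\phi_j-J\ge0. \tag{14}$$

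Multiplying (12) by $\theta$ gives, for every $z$,

$$\|y_i-z\|^2+2bF(z)\ge\theta J+(1-\theta)\|y_i-z\|^2+\theta\|y_j-z\|^2\ge\theta J+\theta(1-\theta)D .$$

Minimize over $z$, use the lower bound in (13), and multiply by $R^2/b$. The result is

$$2R^2\phi_i+2BR\phi_j-bR^2u-(R+B)J\ge0. \tag{15}$$

Set $\alpha=Ru+\phi_j-\phi_i$ and $\beta=2R\phi_i-R^2u-J$. Inequalities (14) and (15) say that $2\alpha+\zeta\beta\ge0$ at $\zeta=1/R$ and at $\zeta=1/B+1/R$. The same then holds between these values.

By (7) and (9), the left and right sides of (10) are the values of

$$E_j-u+2\alpha\xi+\beta\xi^2$$

at $\xi=1/(R+A)$ and $\xi=1/B$, respectively. The right side minus the left side is

$$\left(\frac1B-\frac1{R+A}\right)\left(2\alpha+\Big(\frac1B+\frac1{R+A}\Big)\beta\right)\ge0 .$$

*Terminal blocks.* Now put $R=b+\hat A_{i+1}$ and $\tau=R+b+A$, so that $\hat A_k=\tau+A$. Define $\psi(t)=2\phi_i-N_t(y_i)/t$ for $t>0$. This function is nonnegative by (8), and $\psi(b)=bu$. It is concave because $\|y_i-z\|^2/t+2F(z)$ is jointly convex in $(t,z)$.

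By (8), $N_{\hat A_k}(x_k)\ge C_{ki}+N_\tau(y_i)$. By (6), $N_R(y_i)\ge2b\phi_i-b^2E_i+N_{\hat A_{i+1}}(x_{i+1})$. Substituting into (9) gives

$$\hat X_k-X_{ki}+A^2q_i\le2\hat A_k\big(f(x_M)-\phi_i\big)+\tau\psi(\tau)-A^2u,$$

$$\hat X_{i+1}+b^2q_i\ge2\hat A_{i+1}\big(f(x_M)-\phi_i\big)+R\psi(R)-b\psi(b).$$

Let $\alpha_0+\alpha_1t$ be the secant of $\psi$ through $b$ and $R$. It lies above $\psi$ outside $[b,R]$. Hence $\alpha_0\ge0$, $u=\alpha_0/b+\alpha_1\ge\alpha_1$, and $\psi(\tau)\le\alpha_0+\alpha_1\tau$. It follows that

$$\frac{\tau\psi(\tau)-A^2u}{\tau+A}\le\alpha_0+\alpha_1(\tau-A)=\alpha_0+\alpha_1(R+b)=\frac{R\psi(R)-b\psi(b)}{R-b}.$$

This proves (11). $\square$

## 3 The product bound

Let $V_k=2P(h_{k+1},\dots,h_M)>0$, with $V_M=1$. We treat both kinds of blocks together. For $j\in I\cup\{M\}$ and $k\le j$, set

$$(L_{kj},Z_{kj},Y_j)=\begin{cases}(A_{kj}^2,\ X_{kj},\ b_j^2V_{j+1}),&j\in I,\\ (\hat A_k,\ \hat X_k,\ 1),&j=M.\end{cases}$$

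Sorting the sets in (3) by their first element gives

$$V_k=\max\{Y_j/L_{kj}: j\in I\cup\{M\},\ j\ge k\}. \tag{16}$$

In particular, $P(h)$ can be evaluated in $O(M^2)$ arithmetic operations.

**Lemma 3 (Deficit bound).** *Let $j\in I\cup\{M\}$ and $k\le j$. Suppose that $\mu\ge0$ and that $\mu\ge Y_iq_i$ for all $i\in I$ with $k\le i<j$. Then*

$$Z_{kj}\le\mu\left(\frac{L_{kj}}{Y_j}-\frac1{V_k}\right). \tag{17}$$

*Proof.* The factor multiplying $\mu$ is nonnegative by (16). If the block has no long step, Lemma 1 proves the claim.

Otherwise, we use induction on $j-k$. Choose $i\in I\cap[k,j)$ maximizing $Y_iq_i$. It suffices to treat $\mu=Y_iq_i$. Then $L_{ki}q_i=\mu L_{ki}/Y_i$ and $b_i^2q_i=\mu/V_{i+1}$. The induction hypothesis for the two sub-blocks reads

$$Z_{ki}-L_{ki}q_i\le-\frac\mu{V_k},\qquad \frac{Z_{i+1,j}+b_i^2q_i}{L_{i+1,j}}\le\frac\mu{Y_j}.$$

Inserting these in (10), or in (11) when $j=M$, gives (17). $\square$

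**Theorem 4 (The product bound).** *Every schedule $h\in[0,\infty)^M$ satisfies $W_\infty(h)\le P(h)$.*

*Proof.* Consider an instance in any dimension with $\|x_0\|\le1$. Let $\mu=\max_{i\in I}Y_iq_i$, with $\mu=0$ if $I$ is empty.

Suppose the maximum is attained at $i$. Taking $z=0$ in (5) gives $C_{0i}\le1$. By (9) and Lemma 3,

$$A_{0i}^2q_i\le A_{0i}^2E_i\le1+X_{0i}\le1+A_{0i}^2q_i-\mu/V_0 .$$

Thus $\mu\le V_0$, which also holds when $I$ is empty.

Next, $N_{\hat A_0}(x_0)\le\|x_0\|^2\le1$, and $\hat A_0\ge1/V_0$ by (16). Lemma 3 for the whole schedule gives

$$2\hat A_0f(x_M)\le1+\hat X_0\le1+\mu\big(\hat A_0-1/V_0\big)\le\hat A_0V_0 .$$

Hence $f(x_M)\le V_0/2=P(h)$. $\square$

Theorem 4 gives an explicit sufficient condition for the absence of a dimension gap.

**Corollary 5 (Schedules without a gap).** *Let $h\in[0,\infty)^M$. Suppose the maximum in (3) is attained by a set with at most one element, or by $\{1,\dots,M\}$. Then $W_d(h)=P(h)$ for every $d\ge1$. This applies to all nonnegative schedules with $M\le2$, and to all constant nonnegative schedules.*

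*Proof.* It suffices to give scalar instances, which we start at $x_0=1$. For $T=\{1,\dots,M\}$, use $f(x)=x^2/2$.

In the other cases, take $f(0)=0$ and $f'(x)=\max\{-\delta',\min\{x,\delta\}\}$. For $T=\varnothing$, the choice $\delta=\delta'=1/(1+2s_1)$ gives terminal value $1/(2+4s_1)$. For $T=\{t\}$, take $\delta=1/(1+s_1)$. The iterate reaches $\delta$ and then jumps to $-D$, where $D=(h_t-1)\delta$. The choice $\delta'=D/(1+2s_2)$ gives terminal value $D^2/(2+4s_2)$.

When $M\le2$, every set has one of these forms. A constant short schedule admits only $T=\varnothing$.

For a constant step $\eta>1$, put $\chi(n)=-2n\log(\eta-1)-\log(1+2\eta n)$. This function is convex and vanishes at zero. If $s_i=\eta n_i$, then $\sum_in_i=M-r$. Since $(1+s_i)^2\ge1+2s_i$,

$$\log(2P_T)\le2M\log(\eta-1)+\sum_{i=1}^{r+1}\chi(n_i)\le2M\log(\eta-1)+\frac{M-r}M\chi(M).$$

The right side is a convex combination of the values of $\log(2P_T)$ at the full and empty sets. $\square$

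Thus horizon three in [1] is the first possible one for nonnegative schedules. The constant-step case gives another proof of the formula in [4].

## 4 Reaching the bound in logarithmic dimension

The following lower bounds are known. We record the dimension of their instances.

**Proposition 6 (Chain instances [10, 11]).** *Let $h\in[0,\infty)^M$ and let $T=\{t_1<\dots<t_r\}$ be any set of step indices. Then*

$$W_{r+1}(h)\ge\frac1{4(1+s_{r+1})}\prod_{i=1}^r\left(\frac{h_{t_i}}{2(2+s_i)}\right)^2. \tag{18}$$

*Moreover, for every $c>1$ there is $a=a(c)\ge2$ such that, whenever all $h_{t_i}>2$,*

$$W_{r+1}(h)\ge\frac1{8(1+s_{r+1})}\prod_{i=1}^r\left(\frac{h_{t_i}-2}{c(a+s_i)}\right)^2. \tag{19}$$

*Proof.* Inequality (19) is [11, Lemma 2.4]. Its instance, equation (11) there, uses $r+1$ coordinates, and the performance measure there is twice ours.

For (18), we check the instance of [10] in our normalization. Let $H_\delta(0)=0$ and $H_\delta'(z)=\min\{\max\{z,0\},\delta\}$. Set $D_1=1$ and $\lambda_1=0$, and for $i\le r$ set

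$$\delta_i=\frac{2D_i}{2+s_i},\qquad\lambda_{i+1}=\frac{s_i\delta_i}4,\qquad D_{i+1}=\frac{h_{t_i}\delta_i}4 .$$

With $\delta_{r+1}=D_{r+1}/(1+s_{r+1})$, take

$$f(x)=\frac14\sum_{i=1}^rH_{\delta_i}\big(x^{(i)}-x^{(i+1)}-\lambda_i\big)+\frac12H_{\delta_{r+1}}\big(x^{(r+1)}-\lambda_{r+1}\big).$$

This function is convex, 1-smooth and nonnegative, with $f(0)=0$. Start at the first unit vector.

Inductively, after step $t_{i-1}$, coordinate $i$ equals $\lambda_i+D_i$ and all later coordinates vanish. Earlier terms can only increase coordinate $i$. For $i\le r$, after further steps of total size $s\le s_i$, the argument of term $i$ is therefore at least $D_i-s\delta_i/2\ge\delta_i$. Coordinate $i+1$ equals $s\delta_i/4\le\lambda_{i+1}$, so the later terms remain inactive. Step $t_i$ then completes the induction.

At the end, the last term has argument at least $D_{r+1}-s_{r+1}\delta_{r+1}/2$. It contributes at least $D_{r+1}^2/(4(1+s_{r+1}))$. $\square$

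A maximizing set in (3) may have as many as $M$ elements. After a perturbation, each selected step gains a fixed factor, and a logarithmic number of them is enough.

**Theorem 7 (Logarithmic dimension suffices).** *Let $h\in[0,\infty)^M$.*

*(i) Put $d=\lceil6\log_2(2M+1)\rceil+5$. Multiplying at most $d-1$ suitably chosen steps of $h$ by $8$ gives a schedule $h'$ with*

$$W_d(h')\ge\min\{1,P(h)\}\ge\min\{1,W_\infty(h)\}.$$

*(ii) For each $\varepsilon\in(0,1]$ there is $K_\varepsilon$, independent of $M$ and $h$, such that some schedule $K_\varepsilon h\le h'\le(1+\varepsilon)K_\varepsilon h$ satisfies*

$$W_d(h')\ge\frac{\min\{1,P(h)\}}{4K_\varepsilon}\ge\frac{\min\{1,W_\infty(h)\}}{4K_\varepsilon}.$$

*Here $d\le C\varepsilon^{-1}\log(2M)$ for an absolute constant $C$.*

*Proof.* The second inequality in each part is Theorem 4.

We first dispose of schedules with a large total step. Scalar quadratics show that the polynomial $p(\lambda)=\lambda\prod_k(1-\lambda h_k)^2$ lies between $0$ and $2W_1(h)$ on $[0,1]$. Markov's inequality states that $\max_{[0,1]}|p'|\le2n^2\max_{[0,1]}|p|$ for every polynomial of degree at most $n$. Applying it twice and using $p''(0)=-4\sum_kh_k$ gives

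$$\sum_kh_k\le2(2M+1)^4\,W_1(h).$$

If $\sum_kh_k\ge2(2M+1)^4$, we may therefore take $h'=h$ in (i) and $h'=K_\varepsilon h$ in (ii), where $K_\varepsilon\ge1$ is fixed below. Assume from now on that

$$S:=1+\sum_kh_k\le3(2M+1)^4 .$$

Let $T=\{t_1<\dots<t_r\}$ attain $P(h)$. For $1\le m\le r$, deleting $t_1,\dots,t_{m-1}$ cannot increase $P_T(h)$. Thus $\prod_{i\le m}(h_{t_i}-1)/(1+s_i)\ge(h_{t_m}-1)/S$. Cancel $h_{t_m}-1$, enlarge the other numerators, and use $h_{t_m}>1$. We obtain

$$\prod_{i=1}^m\frac{h_{t_i}}{1+s_i}\ge\frac1S. \tag{20}$$

For (i), put $m=d-1$, so that $4^m\ge4S^3$. Select the first $\min\{r,m\}$ elements of $T$ and multiply those steps by $8$. Each ratio in (18) is then at least $2h_{t_i}/(1+s_i)$.

If $r=0$, Corollary 5 applies. If $1\le r\le m$, then (18) gives $W_d(h')\ge P_T(h)$. If $r>m$, then (18) and (20) give $W_d(h')\ge4^m/(4S^3)\ge1$.

For (ii), put $c=1+\varepsilon/4$ and $K_\varepsilon=\max\{a(c),8/\varepsilon\}$. Let $m$ be the least integer with $c^{2m}\ge54(2M+1)^{12}$, so that $c^{2m}\ge2S^3$, and put $d=m+1$. Select the first $\min\{r,m\}$ elements of $T$. Multiply these steps by $(1+\varepsilon)K_\varepsilon$ and all other steps by $K_\varepsilon$.

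The selected steps now exceed two. Each ratio in (19) is at least

$$\frac{1+\varepsilon-2/K_\varepsilon}{c}\cdot\frac{h_{t_i}}{1+s_i}\ge c\,\frac{h_{t_i}}{1+s_i}.$$

If $r\le m$, this gives $W_d(h')\ge P_T(h)/(4K_\varepsilon)$. If $r>m$, then (20) gives $W_d(h')\ge c^{2m}/(8K_\varepsilon S^3)\ge1/(4K_\varepsilon)$. $\square$

Theorem 7 transfers guarantees from logarithmic dimension to every dimension. With $d$ as in (i), suppose that $W_d(h')\le\gamma<1$ for all $h\le h'\le8h$. Then $W_\infty(h)\le\gamma$.

With $d$ as in (ii), suppose only that $W_d(h')\le\gamma<1/(4K_\varepsilon)$ for all $h\le h'\le(1+\varepsilon)h$. Then $W_\infty(h/K_\varepsilon)\le4K_\varepsilon\gamma$. So any convergence rate that tolerates a fixed relative error in the steps in this dimension becomes dimension-free after a constant rescaling.

## 5 Large boxes with a dimension gap

We now show that the order $\log M$ cannot be reduced, however large the permitted constant factors are. Dimension enters through the following fact.

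**Lemma 8 (Almost nonacute vectors).** *Let $\beta\ge5$. If unit vectors $w_1,\dots,w_n\in\mathbf R^d$ satisfy $\langle w_s,w_t\rangle\le\beta^{-|s-t|}$ for all $s,t$, then $n\le3d$.*

*Proof.* Write the Gram matrix as $G=G_+-G_-$, using its entrywise positive and negative parts. Row sums give $\|G_+\|\le1+2/(\beta-1)\le3/2$.

By the Perron–Frobenius theorem, $\|G_-\|=v^{\mathsf T}G_-v$ for some unit vector $v$. Since $G$ is positive semidefinite, this is at most $v^{\mathsf T}G_+v\le3/2$. Hence $n=\operatorname{tr}G\le d\|G\|\le3d$. $\square$

Fix $K\ge1$ and an integer $\beta\ge10^6K^4$. For $m\ge1$, put $\sigma_i=\beta^{5(m-i)}$. A *period* consists of stages $i=0,\dots,m$. Stage $i$ is a run of $4\sigma_i$ steps of size $1/K$, followed by one step of size

$$\ell_i=\beta\sigma_{i+1}\quad(i<m),\qquad\ell_m=\beta^{-m/2}\sigma_0. \tag{21}$$

**Lemma 9 (A period in low dimension).** *Suppose $m\ge113d$. Multiply each step of a period by an arbitrary factor in $[1,K]$. For every $f\in\mathcal F_d$, the iterate at the end of the resulting schedule is no farther from any given minimizer than the initial point.*

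*Proof.* The steps in each run lie in $[1/K,1]$. Each quarter of run $i$ therefore has total size in $[\sigma_i/K,\sigma_i]$.

We use the standard facts about a step $x^+=x-t\nabla f(x)$. For $0\le t\le1$, the update is nonexpansive, does not increase the gradient norm, and satisfies

$$f(x^+)\le f(x)-\tfrac t2\|\nabla f(x)\|^2,\qquad\|x^+-z\|^2\le\|x-z\|^2+2t\big(f(z)-f(x^+)\big). \tag{22}$$

For every $t\ge0$, convexity gives

$$\|x^+-z\|^2\le\|x-z\|^2+2t\big(f(z)-f(x)\big)+t^2\|\nabla f(x)\|^2. \tag{23}$$

Let $p_i$ and $a_i$ be the iterates at the middle and at the end of run $i$. Put $\gamma_i=\|\nabla f(a_i)\|$ and $D_i=\sigma_i\gamma_i$. We claim that

$$\gamma_m\le\beta^{56d}\gamma_0. \tag{24}$$

This is immediate if $\gamma_0=0$, so assume $\gamma_0>0$.

*Estimates for one stage.* Let $i\ge1$. By nonexpansiveness, a short step of size $t$ increases the distance from $a_{i-1}$ by at most $t\gamma_{i-1}$. Every iterate $x$ from $a_{i-1}$ through $a_i$ thus satisfies

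$$\|x-a_{i-1}\|\le(K\beta+4)\sigma_i\gamma_{i-1}\le\beta^2\sigma_i\gamma_{i-1}=\beta^{-3}D_{i-1}. \tag{25}$$

Sum the second inequality in (22) over the first quarter of run $i$, with $z=a_{i-1}$. At the end of that quarter, the objective is at most $f(a_{i-1})+K^3\beta^2\sigma_i\gamma_{i-1}^2/2$.

Convexity and (25) give $f(p_i)\ge f(a_{i-1})-\beta^2\sigma_i\gamma_{i-1}^2$. The decrease over the second quarter is at least $\sigma_i\|\nabla f(p_i)\|^2/(2K)$. Hence $\|\nabla f(p_i)\|^2\le3K^4\beta^2\gamma_{i-1}^2$, and so

$$\gamma_i\le\|\nabla f(p_i)\|\le\beta^2\gamma_{i-1},\qquad D_i\le\beta^{-3}D_{i-1}. \tag{26}$$

By (25) and (26), all iterates from $a_i$ through $a_m$ lie within $2\beta^{-3}D_i$ of $a_i$.

Call $i\ge1$ *rising* if $\gamma_i\ge\gamma_{i-1}>0$. For such an index, descent and convexity give

$$\sigma_i\gamma_i^2/K\le f(p_i)-f(a_i)\le\beta^2\gamma_i\|p_i-a_i\| .$$

Consequently, the vector $v_i=p_i-a_m$ satisfies

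$$\|v_i\|\ge\frac{D_i}{K\beta^2}-\frac{2D_i}{\beta^3}\ge\beta^{-3}D_i. \tag{27}$$

For a rising $i$, every iterate $x$ from $p_i$ through $a_m$ also satisfies

$$\|x-p_i\|\le3\beta^2D_i,\qquad f(p_i)-f(x)\le3\beta^4\gamma_iD_i. \tag{28}$$

*Angles between rising stages.* Let $i<j$ be rising. The steps from $p_j$ to $a_m$ have total size at most $3\sigma_j$. The squared displacements of the long steps among them sum to at most $D_j^2$. Sum (22) and (23) over these steps with $z=p_i$, and use (28):

$$\|v_i\|^2\le\|v_j-v_i\|^2+18\beta^4\sigma_j\gamma_iD_i+D_j^2 .$$

By (26), $(\gamma_j/\gamma_i)^2\le\sigma_i/\sigma_j$, which means that $D_j\le D_i\gamma_i/\gamma_j$. Since $\|v_j\|\le3\beta^2D_j$, we obtain $2\langle v_i,v_j\rangle\le28\beta^4D_iD_j\gamma_i/\gamma_j$. With (27), this gives

$$\frac{\langle v_i,v_j\rangle}{\|v_i\|\,\|v_j\|}\le\beta^{11}\frac{\gamma_i}{\gamma_j}. \tag{29}$$

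Suppose (24) fails. For $s=1,\dots,3d+1$, let $i_s$ be the first index with $\gamma_{i_s}\ge\beta^{14s}\gamma_0$. Each $i_s$ is rising. By (26), $\gamma_{i_s}<\beta^{14s+2}\gamma_0$, so these indices are strictly increasing.

For $s<t$, the right side of (29) at $(i_s,i_t)$ is at most $\beta^{13-14(t-s)}\le\beta^{-(t-s)}$. This contradicts Lemma 8 and proves (24).

*Distance to a minimizer.* Place the minimizer at the origin. Use Lemma 1 and take $z=0$ in (5) and (6). Stage $i$ then changes the squared norm of the iterate by at most

$$\big(K^2\ell_i^2-16\sigma_i^2/K^2\big)\gamma_i^2 .$$

For $i<m$, this is at most $-15D_i^2/K^2$. For $i=m$, (24) bounds it by $K^2\beta^{112d-m}D_0^2\le D_0^2/K^2$. The sum over all stages is nonpositive. $\square$

**Theorem 10 (Logarithmic dimension is necessary).** *For every $K\ge1$ there is $c_K>0$ with the following property. For all sufficiently large $M$, there is a positive $M$-step schedule $h$ such that every schedule $h\le h'\le Kh$ satisfies*

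$$W_d(h')\le\frac KM\quad(1\le d\le c_K\log M),\qquad W_\infty(h')\ge e^{\sqrt M}. \tag{30}$$

*Proof.* Set

$$m=\left\lfloor\frac{\log(\sqrt M/6)}{5\log\beta}\right\rfloor,\qquad n=\lfloor\sqrt M/2\rfloor .$$

A period has at most $6\beta^{5m}\le\sqrt M$ steps. Let $h$ consist of $n$ periods, followed by steps of size $1/K$ up to horizon $M$. This final run has at least $M/2$ steps.

Let $d\le m/113$. By Lemma 9, the iterate is within distance one of the minimizer when the final run begins. That run has only short steps, with total size at least $M/(2K)$. Theorem 4 applied to it gives $W_d(h')\le K/M$. For a suitable $c_K>0$ and all large $M$, we have $m/113\ge c_K\log M$.

For the unrestricted value, apply (18) to $h'$ with all its long steps selected. Each period contributes the square of a factor at least

$$\prod_{i=0}^m\frac{\ell_i}{12\sigma_i}=\frac{\beta^{m/2}}{12^{m+1}}\ge e^m .$$

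Hence $W_\infty(h')\ge e^{2mn}/(4(1+M))$, which exceeds $e^{\sqrt M}$ for large $M$. $\square$

Taking $K=8$ and $K=2K_\varepsilon$ shows that neither part of Theorem 7 holds with $d=o(\log M)$.

**Scope.** Theorem 4 and Corollary 5 concern the given schedule, with no perturbation. Theorem 7 compares two schedules whose steps differ by bounded factors. We do not claim that $P(h)=W_\infty(h)$ for every $h$, or that logarithmic dimension approximates $W_\infty(h)$ at every unperturbed schedule.
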